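# A Quasi-Newton Method with Local Updates and Communication Lower Bounds for Nonconvex Optimization under Spectral Similarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the communication needed to find an $\epsilon$-stationary point of an average of smooth nonconvex functions on $\mathbb R^p$, held by the nodes of a network, when local updates are cheap. Standard guarantees require order $\epsilon^{-2}$ exchanges of vectors, even under Hessian similarity. We describe heterogeneity by a spectral profile, which bounds the singular values of the differences between local and global Hessians and of their variation. Each profile determines an explicit integer $N_*$. A deterministic quasi-Newton method with local updates sends $\tilde{\mathcal O}(pN_*)$ bits over each edge of a spanning tree. Conversely, every randomized algorithm must send $\Omega(pN_*)$ bits across a balanced cut, however it encodes its messages. The lower bound assumes a nondegeneracy condition on the profile and a dimension that is large relative to the local-update budget. The bounds match up to logarithmic factors for a fixed number of nodes, and on paths and rings of any size. If the Hessian differences are Lipschitz in nuclear norm and initially bounded in that norm, the method needs $\mathcal O(\epsilon^{-3/2})$ exchanges, independently of $p$. This covers logistic regression with normalized data and any shared smooth nonconvex regularizer. Over this nuclear-norm class, in high dimension, no method with polynomially many local updates has a better exponent in its number of rounds, even with messages of unlimited size.

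## 1. Introduction

Consider $n$ nodes joined by a connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$. Node $i$ can evaluate a smooth, possibly nonconvex function $f_i$ and can send messages to its neighbors. Together the nodes address
$$
\min_{x\in\mathbb R^p}\ F(x):=\frac1n\sum_{i=1}^n f_i(x), \tag{1.1}
$$
and seek an $\epsilon$-stationary point, meaning that $\|\nabla F(x)\|\le\epsilon$. In federated learning and wireless networks, a message often costs far more than a gradient evaluation. Two techniques are commonly used to save messages.

The first is *local updates*, in which a node takes many steps on a corrected version of its own objective between communications [2, 3, 4]. If local and global Hessians differ by at most $\beta$ in operator norm, then $\mathcal O(\beta\Delta\epsilon^{-2})$ exchanges suffice, where $\Delta$ is the initial objective gap [5, 6]; see also [7]. This is optimal for zero-respecting methods [5]. Similarity of this kind improves the constant and leaves the exponent unchanged.

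The second is *curvature information*. If $F$ has a Lipschitz Hessian, cubic regularization needs $\mathcal O(\epsilon^{-3/2})$ Hessians [8]. Methods that approach this rate with gradients pay a power of the dimension [9, 10, 11]. Decay of the spectrum of $\nabla^2F$ is exploited in [12, 13], and secant updates are combined with similarity for variational inequalities in [14].

Wu and Wang [1] combine both techniques in their AdaDQN method. They report large savings on regression problems with private losses and a shared nonconvex regularizer, but their guarantee remains of order $\epsilon^{-2}$. This leaves two gaps.

**Upper bounds:** Can the two techniques together improve the exponent, without dependence on the dimension and without higher smoothness of $F$?

**Lower bounds:** How much communication volume is unavoidable? The nonconvex lower bounds in [5, 17] restrict how iterates or messages are formed, while the bit lower bounds in [18, 19] concern convex problems.

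**Table 1. Comparisons with existing algorithms.** One exchange computes one gradient of $F$, and a Hessian counts as $p$ gradients. Only leading terms are shown.

| Algorithm | Assumption beyond smoothness | Exchanges |
|---|---|---|
| LU-GT [2], AdaDQN [1] | none | $\mathcal O(\epsilon^{-2})$ |
| [5], I-CGM [6] | operator-norm similarity | $\mathcal O(\beta\epsilon^{-2})$ |
| [9] | $\nabla^2F$ Lipschitz | $\mathcal O(p^{1/4}\epsilon^{-13/8})$ |
| [10]; [11] | $\nabla^2F$ Lipschitz | $\mathcal O(p^{1/2}\epsilon^{-3/2})$; $\tilde{\mathcal O}(p^{1/3}\epsilon^{-3/2})$ |
| [12] | $\nabla^2F$ Lipschitz, with bounded nuclear norm | $\tilde{\mathcal O}(\epsilon^{-5/3})$ |
| ProbeQN (this paper) | $\nabla^2(F-f_1)$ Lipschitz and initially bounded in nuclear norm | $\mathcal O(\epsilon^{-3/2})$ |
| ProbeQN (this paper) | any spectral profile | $\tilde{\mathcal O}(N_*)$ |

The paper makes three contributions.

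1. We attach an integer $N_*$ to every spectral profile and prove a lower bound of $\Omega(pN_*)$ bits across balanced cuts (Theorem 3.4). It covers randomized algorithms, arbitrary compression, event triggering, and any prescribed local-update budget. It requires high dimension and the nondegeneracy condition (3.6).
2. We propose ProbeQN, a deterministic method that learns the Hessian of the heterogeneity $F-f_1$. For every profile it uses $\tilde{\mathcal O}(N_*)$ exchanges along a spanning tree (Theorem 4.3). Its local step length is independent of the local-update budget.
3. Under nuclear-norm similarity we obtain $\mathcal O(\epsilon^{-3/2})$ exchanges without logarithmic factors (Corollary 4.4). In high dimension and with polynomial local budgets, even transmitting whole Hessians cannot improve this exponent in the number of rounds (Theorem 3.5).

Several ingredients come from earlier work. Hiding random directions behind flat regions goes back to [15, 16]. Running the local solver at one designated node follows [6]. Our matrix update is Powell's symmetric Broyden formula [20], and updating along a residual is an idea of adjoint Broyden methods [21]. Log-determinant potentials [22] and dyadic schedules of low-rank corrections [23] are also established tools.

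Section 2 states the assumptions and defines $N_*$. Section 3 proves the lower bounds. Section 4 develops and analyzes ProbeQN, and Section 5 concludes.

### 1.1. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_*$ for the nuclear norm. The singular values of $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, padded with zeros, and $|X|=(X^{\sf T}X)^{1/2}$. The diameter of $\mathcal G$ is $D_{\mathcal G}$. The symbol $\tilde{\mathcal O}$ hides factors polylogarithmic in $n$, $p$ and $L\Delta/\epsilon^2$.

## 2. Problem setting

**Assumption 1.** Each $f_i$ is twice continuously differentiable with $\|\nabla^2f_i\|\le L$. The common starting point satisfies $F(x^0)-\inf F\le\Delta$, and $\bar N:=L\Delta/\epsilon^2\ge2$.

Put $h_i=F-f_i$. A *spectral profile* consists of numbers $\tau_1\ge\tau_2\ge\cdots\ge0$ and concave nondecreasing functions $\omega_1\ge\omega_2\ge\cdots\ge0$ on $[0,\infty)$.

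**Assumption 2.** For all $i\in\mathcal V$, $j\ge1$ and $x,x'\in\mathbb R^p$,
$$
\sigma_j\big(\nabla^2h_i(x^0)\big)\le\tau_j,\qquad
\sigma_j\big(\nabla^2h_i(x)-\nabla^2h_i(x')\big)\le\omega_j(\|x-x'\|).
$$

We always truncate profiles so that $\tau_1\le2L$ and $\omega_1\le4L$, which loses nothing under Assumption 1. The upper bounds use Assumption 2 only for $i=1$.

**Definition 1.** The *exchange number* $N_*$ is the least integer $N\ge1$ such that
$$
\max\Big\{\tau_N,\ \max_{1\le j\le N}\omega_j\Big(\frac{j\Delta}{\epsilon N}\Big)\Big\}\le\frac{\epsilon^2N}{\Delta}. \tag{2.1}
$$

We have $N_*\le\lceil4\bar N\rceil$. Moreover, (2.1) holds for every $N\ge N_*$, as one sees by comparing the index $j$ with $\min\{j,N_*\}$.

The definition has a simple interpretation. Descending at slope $\epsilon$ for $N$ steps of length $\Delta/(\epsilon N)$ exhausts the objective gap. A step of this length tolerates a Hessian error of about $\epsilon^2N/\Delta$. During $j$ steps the nodes can repair about $j$ directions, so only the $j$th singular value of the change over those steps has to be tolerated.

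**Table 2. The order of $N_*$ for small $\epsilon$**, by substitution in (2.1). Here $\beta\le L$.

| Heterogeneity | Profile | $N_*$ |
|---|---|---|
| Operator-norm similarity | $\tau_j=\omega_j=\beta$ | $\beta\Delta\epsilon^{-2}$ |
| Similarity up to rank $k$ | as above, except $\tau_j=2L$ and $\omega_j(r)=\beta+\rho r$ for $j\le k$ | $k+\beta\Delta\epsilon^{-2}+\sqrt{k\rho}\,\Delta\epsilon^{-3/2}$ |
| Schatten norm, $\alpha\ge1$ | $\tau_j=\tau j^{-1/\alpha}$, $\omega_j(r)=\min\{\rho r,\tau\}j^{-1/\alpha}$ | $(\tau^{\alpha-1}\rho)^{\frac1{\alpha+1}}\Delta\,\epsilon^{-2+\frac1{\alpha+1}}$ |
| Nuclear norm | $\tau_j=\tau/j$, $\omega_j(r)=\rho r/j$ | $\sqrt\rho\,\Delta\epsilon^{-3/2}+\sqrt{\tau\Delta}\,\epsilon^{-1}$ |
| Quadratic | $\omega_j=0$ | $\min_j\{j+\tau_j\Delta\epsilon^{-2}\}$ |

The nuclear-norm profile is implied by
$$
\|\nabla^2h_i(x^0)\|_*\le\tau,\qquad
\|\nabla^2h_i(x)-\nabla^2h_i(x')\|_*\le\rho\|x-x'\|. \tag{2.2}
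$$

**Remark 2.1.** Let $f_i(x)=R(x)+\frac1{n_i}\sum_j\ell_{ij}(\langle a_{ij},x\rangle)$, where $\|a_{ij}\|\le1$, $|\ell_{ij}''|\le\gamma_2$ and $|\ell_{ij}'''|\le\gamma_3$. The shared term $R$ cancels in $h_i$, and $\|a_{ij}a_{ij}^{\sf T}\|_*\le1$. Hence (2.2) holds with $\tau=2\gamma_2$ and $\rho=2\gamma_3$, however the data are split. Up to normalization, the logistic test problem of [1] has this form. Its other test problem has quadratic heterogeneity.

**Definition 2.** An *algorithm with budget $K$* runs for at most $K$ synchronous rounds, and each node makes at most $K$ oracle calls. A call at node $i$ may return any information determined by $f_i$ on arbitrarily small neighborhoods of the query, such as all its derivatives. The nodes share randomness and have unlimited memory and arithmetic. In each round a node may send any message to each neighbor or stay silent. One node produces the output, which counts as the last query.

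## 3. Lower bounds for methods with multiple local updates

### 3.1. A family of hard instances

All nodes share a function that contains a chain of $T$ gates. Gate $t$ opens only at a point correlated with two secret keys $u_t$ and $v_t$, which belong to different groups of nodes. The heterogeneity only has to store these keys, and a slowly varying matrix of low rank can do that.

Fix $C^\infty$ functions, with bounded derivatives of each positive order, as follows.

- $\chi:\mathbb R\to[0,1]$ is $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$.
- $\varphi:\mathbb R\to[-1,0]$ is nonincreasing, is $0$ on $(-\infty,\frac18]$, and has slope $-1$ on $[\frac14,\frac12]$.
- $\psi:[0,\infty)\to[0,\infty)$ is nondecreasing, is $0$ on $[0,1]$, and has slope $1$ on $[2,\infty)$.
- $\kappa:[0,\infty)\to[0,1]$ is $1$ on $[0,4]$ and $0$ on $[5,\infty)$.
- $\theta:\mathbb R\to[0,1]$ vanishes outside $(-1,1)$ and satisfies $\sum_{t\in\mathbb Z}\theta(\cdot-t)=1$.

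Put $\pi(a)=\kappa(\|a\|)a$ in any dimension, so that $\|\pi(a)\|\le5$. For scalar $a$, put $\eta(a)=M\pi(a/M)$. The absolute constants $M,A_1,\dots,A_4\ge1$ are chosen in Lemma 3.1.

The variable is
$$
z=(x_1,\dots,x_T,y,c,\zeta)\in(\mathbb R^q)^T\times\mathbb R^d\times\mathbb R^T\times\mathbb R.
$$
Draw $w_t\in\{\pm q^{-1/2}\}^q$ and $u_t,v_t\in\{\pm d^{-1/2}\}^d$, for $1\le t\le T$, independently and uniformly. Call the draw *regular* if any two of the $2T$ keys have inner product at most $1/(4T)$ in absolute value. The matrices $U=[u_t]$ and $V=[v_t]$ then have norm at most $2$.

For $1\le t\le T$ define
$$
\xi_t=\langle\pi(x_t),w_t\rangle,\qquad \ell_t=\chi(\xi_t),\qquad
g_t=\ell_{t+1}+\ell_{t-1}\,\chi(\langle\pi(y),u_t\rangle)\,\chi(\langle\pi(y),v_t\rangle),
$$
with $\ell_t=1$ for $t\le0$ and $\ell_t=0$ for $t>T$. The shared function is
$$
\begin{aligned}
R(z)={}&\sum_{t=1}^T\big[A_4\psi(\|x_t\|)+A_3\varphi(\xi_t)-g_t\xi_t\big]+\frac{A_1}2\|y\|^2\\
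&+A_2\Big[\frac12\|c\|^2-\sum_{t=1}^T(\ell_{t-1}-\ell_t)\eta(c_t)+\int_0^\zeta\sum_{t\in\mathbb Z}(1-2\ell_t)\theta(a-t)\,da\Big].
\end{aligned}
$$
Here $\ell_t$ records whether gate $t$ has been passed. The variables $c$ and $\zeta$ point to the next gate, and $y$ receives its keys.

We use three ways of storing the keys:
$$
\begin{aligned}
\text{(I)}\quad&H_V=\sum_{t=1}^Tc_t\langle y,v_t\rangle,\\
\text{(II)}\quad&H_V=\sum_{l\in\mathbb Z}\theta\Big(\frac\zeta m-l\Big)\,\kappa\Big(\frac{\varrho_l}{Mm}\Big)\sum_{t\in I_l}c_t\langle y,v_t\rangle,\\
\text{(III)}\quad&H_V=\sum_{t=1}^T\ell_{t-1}\,\kappa(|\zeta-t|)\,\eta(c_t)\,\eta(\langle y,v_t\rangle).
\end{aligned}
$$
In type (II), $m\in\{1,\dots,T\}$, $I_l=\{1\le t\le T:|t-lm|\le2m\}$, and $\varrho_l^2=\sum_{t\in I_l}(c_t^2+\langle y,v_t\rangle^2)$. In the other types we set $m=1$. The function $H_U$ is defined in the same way from the keys $u_t$.

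Fix disjoint sets $\mathcal A,\mathcal B\subset\mathcal V$, each with at least $n/10$ nodes, and let $D$ be their distance in $\mathcal G$. Set
$$
f_i=R-\frac{nA_1}{|\mathcal A|}H_U\ \ (i\in\mathcal A),\qquad
f_i=R-\frac{nA_1}{|\mathcal B|}H_V\ \ (i\in\mathcal B),\qquad
f_i=R\ \ \text{otherwise}.
$$
Then $F=R-A_1H$ with $H=H_U+H_V$. The starting point $z^0$ has $\zeta=-5m$ and all other coordinates zero.

### 3.2. Analysis of the instances

We first show that no stationary point occurs before the end of the chain.

**Lemma 3.1.** The constants can be chosen so that, for every regular draw and each type, $\xi_T<\frac14$ implies $\|\nabla F(z)\|>\frac12$.

*Proof.* There is an absolute constant $C_0$, independent of $M$ and the $A_k$, such that $|\eta'|\le C_0$ and
$$
|H|+|\partial_\zeta H|\le C_0\|c\|\|y\|,\quad
\|\nabla_yH\|\le C_0\|c\|,\quad
\|\nabla_cH\|\le C_0\|y\|,\quad
\Big\|\nabla_y\sum_tg_t\xi_t\Big\|\le C_0. \tag{3.1}
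$$
The first three bounds follow by differentiation from $\|U\|,\|V\|\le2$. In type (II), at most two summands contribute at any point. On the support of a summand, its bilinear form is at most $10Mm\min\{\|c\|,\|y\|\}$ in absolute value, which controls the derivative of the cutoff. The last bound holds because $\|U^{\sf T}\pi(y)\|\le10$, so at most $1600$ indices satisfy $\langle\pi(y),u_t\rangle\ge\frac14$.

Take $M=10(C_0+1)^2$ and $A_1=8(C_0+1)$. Choose $A_2>A_1C_0M^2+1$ so large that
$$
\gamma:=A_1(C_0+1)^2/A_2\le1/(32M).
$$
The block $x_t$ enters $F$ through $\psi(\|x_t\|)$ and $\xi_t$. The derivative with respect to $\xi_t$ is
$$
a_t=A_3\varphi'(\xi_t)-g_t+\chi'(\xi_t)\,\partial F/\partial\ell_t,
$$
where $|\partial F/\partial\ell_t|$ is bounded in terms of $M,A_1,A_2$ alone. Choose $A_3$ so that $a_t\le-1$ whenever $\xi_t\in[\frac14,\frac12]$. Then choose $A_4$ so that $\|\nabla_{x_t}F\|\ge1$ whenever $\|x_t\|\ge2$.

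Suppose that $\|\nabla F(z)\|\le\frac12$ and $\xi_T<\frac14$.

**Step 1: the passed gates form an initial segment.** We have $\|x_t\|<2$ for all $t$. Thus $\nabla_{x_t}F=a_tw_t+b_tx_t$, where $b_t\ge0$, and $b_t=0$ unless $\|x_t\|>1$. If $\xi_t\le\frac12$ and $a_t\le-1$, then
$$
\|\nabla_{x_t}F\|^2\ge a_t^2-|a_t|b_t\|x_t\|+b_t^2\|x_t\|^2\ge\tfrac34,
$$
which is impossible. Hence no $\xi_t$ lies in $[\frac14,\frac12]$, and every $\ell_t$ is $0$ or $1$. If $\ell_t=0$, then $a_t\le-g_t$. This forces $g_t<1$, and therefore $\ell_{t+1}=0$. Consequently there is $t\in\{1,\dots,T\}$ with
$$
\ell_j=1\ \ (j<t),\qquad \ell_j=0\ \ (j\ge t),\qquad g_t<1. \tag{3.2}
$$

**Step 2: $c$ and $\zeta$ point to gate $t$.** Let $e_t$ be the $t$th coordinate vector. The bounds on $\nabla_yF$ and $\nabla_cF$, together with (3.1), give
$$
\|y-\nabla_yH\|\le\tfrac18,\qquad \|y\|\le C_0\|c\|+1,\qquad
\|c-\eta'(c_t)e_t\|\le\gamma(\|c\|+1). \tag{3.3}
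$$
It follows that $\|c\|\le2C_0+1$ and $\|c\|+2\|y\|\le M$. All cutoffs involving $M$ are therefore inactive, and $\|c-e_t\|\le\gamma M\le\frac1{32}$.

The bound on $\partial_\zeta F$ gives $|\sum_j(1-2\ell_j)\theta(\zeta-j)|<1$. By (3.2), the sum equals $-1$ for $\zeta\le t-1$ and $1$ for $\zeta\ge t$. Hence $t-1<\zeta<t$.

**Step 3: the gate is open.** In each type we now have $\nabla_yH=\sum_j\vartheta_jc_j(u_j+v_j)$, with $\vartheta_j\in[0,1]$ and $\vartheta_t=1$. By (3.3),
$$
\|y-u_t-v_t\|\le\tfrac18+4\|c-e_t\|\le\tfrac14.
$$
Thus $\pi(y)=y$, and both $\langle y,u_t\rangle$ and $\langle y,v_t\rangle$ are at least $\frac12$. This gives $g_t=1$, contradicting (3.2). ∎

The next lemma records the smoothness and heterogeneity of the instances.

**Lemma 3.2.** There is an absolute constant $C_*\ge1$ such that every regular draw satisfies $\|\nabla^2f_i\|\le C_*$ and $F(z^0)-\inf F\le C_*T$. Moreover:

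1. In type (I), $\nabla^2h_i$ is constant, with rank at most $2T$ and norm at most $C_*$.
2. In type (II), $\nabla^2h_i(z^0)=0$. The matrix $\nabla^2h_i(z)-\nabla^2h_i(z')$ has rank at most $88m$ and norm at most $C_*\min\{1,\|z-z'\|/m\}$.
3. In type (III), $\nabla^2h_i(z^0)=0$, and $\nabla^2h_i$ is $C_*q$-Lipschitz in nuclear norm.

*Proof.* The terms of $R$ that contain neither $y$ nor $\zeta$ have a block-banded Hessian with bounded blocks. Near any point, at most $1600$ of the gate terms containing $y$ are nonzero. In the integral, the coefficient of each $\ell_t$ is at most $2$ in absolute value, and at most two coefficients have nonzero derivatives at a given $\zeta$. Hence $\nabla^2R$ is bounded by an absolute constant.

Next, $F(z^0)=5mA_2$. By (3.1) and $A_2\ge A_1C_0^2$,
$$
\tfrac{A_1}2\|y\|^2+\tfrac{A_2}2\|c\|^2-A_1H\ge0.
$$
The integral is at least $-(T+1)$, and each of the remaining $\mathcal O(T)$ terms is bounded below by an absolute constant. This proves the gap bound.

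Each $h_i$ is a combination of $H_U$ and $H_V$ with coefficients at most $10A_1$ in absolute value. Item 1 follows at once.

In type (II), summand $l$ equals $m^2\,\Xi(\zeta/m-l,\ c_{I_l}/m,\ V_{I_l}^{\sf T}y/m)$, where
$$
\Xi(a,c,e)=\theta(a)\,\kappa(\|(c,e)\|/M)\,\langle c,e\rangle.
$$
The second and third derivatives of $\Xi$ are bounded independently of its dimension. Those of the summand are thus $\mathcal O(1)$ and $\mathcal O(1/m)$. The summand depends on at most $11m$ linear forms, and at most four summands of $h_i$ contribute at any point. None contributes at $z^0$, since $I_{-5}$ is empty. This proves item 2.

In type (III), each summand has bounded second and third derivatives and depends on at most $q+3$ linear forms. At most twenty summands of $h_i$ contribute at any point, and none at $z^0$. A unit directional derivative of $\nabla^2h_i$ therefore has bounded norm and rank $\mathcal O(q)$, which proves item 3.

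In all three types the Hessians of $H_U$ and $H_V$ are bounded, and hence so is $\nabla^2f_i$. ∎

Order the queries of an algorithm by round, then by node, then by time. A query *hits* a key $v$ if $\langle\pi(y),v\rangle\ge\frac14$. It *opens gate $t$* if it hits both $u_t$ and $v_t$ and, when $t>1$, has $\xi_{t-1}\ge\frac14$. Let $\mathcal S$ be the event that, for every $t$, each query with $\xi_t\ge\frac18$ is preceded by a query that opens gate $t$.

**Lemma 3.3.** For any algorithm with budget $K$ and each type, $\Pr(\mathcal S)\ge1-nKTe^{-q/3200}$. On $\mathcal S$, if the draw is regular and the output satisfies $\|\nabla F\|\le\frac12$, then all gates have been opened.

*Proof.* Fix the algorithm's randomness. Consider the first query that violates $\mathcal S$, say for index $t$. No earlier query opens gate $t$, so none has $\xi_t\ge\frac18$. If $t<T$, it follows that none opens gate $t+1$, and hence none has $\xi_{t+1}\ge\frac18$.

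Thus $\ell_t$, $\varphi(\xi_t)$ and $g_t$ vanish near every earlier query. Replacing $w_t$ by $0$ changes none of the earlier answers, so the violating query also occurs in the run with $w_t=0$. The at most $nK$ queries of that run are independent of $w_t$. By Lemma A.1, each has $\langle\pi(x_t),w_t\rangle\ge\frac18$ with probability at most $e^{-q/3200}$. A union bound proves the first claim.

By Lemma 3.1, a successful output has $\xi_T\ge\frac14$. The second claim follows by backward induction on $t$. ∎

### 3.3. Communication volume and communication rounds

To reach general parameters, we replace $f_i(z)$ by
$$
2\epsilon b\,f_i\big(z^0+(x-x^0)/b\big) \tag{3.4}
$$
for a scale $b>0$. The gradient threshold becomes $\epsilon$, Hessians are multiplied by $2\epsilon/b$, and the gap is at most $2C_*\epsilon bT$. We take
$$
q\ge3200\log(100nKT),\qquad d=p-Tq-T-1\ge p/2. \tag{3.5}
$$
Then $\Pr(\mathcal S)\ge0.99$. By Lemma A.1, the draw is irregular with probability at most $4T^2e^{-d/(32T^2)}$, which is below $0.01$ for large $p$.

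The volume bound needs the nondegeneracy condition
$$
\omega_1\le100\,\omega_{100}. \tag{3.6}
$$
It holds for every row of Table 2, provided that $k\ge100$ in the second row.

**Theorem 3.4.** There are absolute constants $c_0,N_0>0$ with the following property. Suppose that the profile satisfies (3.6), that $N_*\ge N_0$, and that $p$ exceeds a fixed polynomial in $n,K,N_*$. For every algorithm with budget $K$ whose messages are bit strings, there is an instance satisfying Assumptions 1 and 2 on which, with probability at least $3/4$, one of the following occurs:

- the output is not $\epsilon$-stationary;
- at least $c_0pN_*$ bits cross every cut that separates $\mathcal A$ from $\mathcal B$.

In the second case the total volume is at least $c_0DpN_*$ bits.

*Proof.* **Choice of the instance.** Put $N=N_*-1$, $\beta=\epsilon^2N/\Delta$ and $s=\epsilon/\beta$. With $C_1=800C_*^2$, take
$$
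b=C_1s,\qquad T=\Big\lfloor\frac N{2C_1C_*}\Big\rfloor\ge\frac N{4C_1C_*},
$$
and the least $q$ allowed by (3.5). The gap is at most $\Delta$. Since (2.1) fails at $N$, we have $\beta<4L$. The scaled Hessians thus have norm at most $2C_*\beta/C_1\le L$. We distinguish the two ways in which (2.1) can fail.

*Case 1: $\tau_N>\beta$.* Use type (I). The constant Hessian of $h_i$ has rank at most $2T\le N$ and norm at most $\tau_N$, so Assumption 2 holds.

*Case 2: $\omega_j(js)>\beta$ for some $j\le N$.* Put $k=\max\{j,100\}\le N$. By (3.6), monotonicity and concavity,
$$
\omega_k(r)\ge\frac\beta{100}\min\Big\{1,\frac r{ks}\Big\}.
$$
Use type (II) with $m=\min\{\lfloor k/100\rfloor,T\}$. Then $88m\le k$ and $bm\ge ks/(4C_*)$. Over a distance $r$, the Hessian of $h_i$ changes by a matrix of rank at most $k$ and norm at most
$$
\frac{2C_*\beta}{C_1}\min\Big\{1,\frac r{bm}\Big\}\le\frac{8C_*^2\beta}{C_1}\min\Big\{1,\frac r{ks}\Big\}\le\omega_k(r).
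$$
It vanishes at $x^0$, so Assumption 2 holds again.

**Counting transcripts.** Put $Q=\lfloor Td/3200\rfloor$ and fix a separating cut. A transcript lists the message or silence on each directed cut edge in each round. There are at most $2^Q(Q+2)^{Kn^2}$ transcripts with at most $Q$ bits.

Fix the algorithm's randomness and all $u_t,w_t$. Consider the side of the cut that contains $\mathcal A$. Its functions depend on $v_t$ only through $\chi(\langle\pi(y),v_t\rangle)$. If a query on this side does not hit $v_t$, its answer is unchanged when $v_t$ is replaced by $0$.

Fix a transcript, a set $S\subset\{1,\dots,T\}$, and query numbers $j_t\le nK$ for $t\in S$. These data define a fictitious run of this side. Incoming messages are read from the transcript. Query number $j$ is answered using $v_t$ if $t\in S$ and $j_t\le j$, and using $0$ in place of $v_t$ otherwise.

In this run, query $j$ depends only on keys with $j_t<j$. Expose the keys in increasing order of $j_t$ and apply Lemma A.1. The probability that query $j_t$ hits $v_t$ for every $t\in S$ is at most $e^{-|S|d/800}$.

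The true run equals the fictitious run defined by its own transcript, its set of hit keys, and their first hitting times. The same argument applies to the other side and the keys $u_t$. If all gates are opened, one side hits at least $T/2$ keys of the other. Hence the probability that all gates are opened while some separating cut carries at most $Q$ bits is at most
$$
2^{n+1}\,2^Q(Q+2)^{Kn^2}(nK+1)^T\,e^{-Td/1600}.
$$
This is below $0.01$ once $p$ exceeds a polynomial in $n,K,T$.

By Lemma 3.3, conditionally on a regular draw, the algorithm succeeds with such a cut with probability less than $1/4$. The same is therefore true for some regular draw. Finally, $Q\ge c_0pN_*$, and the distance layers around $\mathcal A$ give $D$ edge-disjoint separating cuts. ∎

**Remark 3.1.** In Case 2 the Hessian changes have rank at most $k$ and norm at most $\omega_k(r)$. Their Schatten-$\alpha$ norm is thus at most $k^{1/\alpha}\omega_k(r)$, and Case 1 is analogous. For the Schatten and nuclear profiles, the lower bound therefore holds already under the corresponding norm conditions, such as (2.2).

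We now remove every restriction on the size of messages.

**Theorem 3.5.** Let $\rho\epsilon\le L^2$ and $N=\sqrt\rho\,\Delta\epsilon^{-3/2}\ge2$, and let $p$ exceed a fixed polynomial in $n,K,N$. Suppose that an algorithm with budget $K$ outputs an $\epsilon$-stationary point with probability at least $1/2$ on every instance satisfying Assumption 1 and (2.2) with $\tau=0$. Then its worst-case number of rounds is at least
$$
\frac D2\left\lfloor\frac{c_1\sqrt\rho\,\Delta}{\epsilon^{3/2}\sqrt{\log(nKN)}}\right\rfloor,
$$
where $c_1>0$ is an absolute constant.

*Proof.* Use type (III) with
$$
q=\lceil3200\log(100nKN)\rceil,\qquad b=2C_*\sqrt{q\epsilon/\rho},\qquad T=\big\lfloor N/(4C_*^2\sqrt q)\big\rfloor.
$$
We may assume that $T\ge1$. By Lemma 3.2 and (3.4), regular draws satisfy the required assumptions.

Put $D'=\lceil D/2\rceil$, and let *phase $e$* be the local computation that follows $e$ communication rounds. Suppose that $\mathcal S$ holds and that some gate $t$ is opened before phase $tD'$. Take the least such $t$. By $\mathcal S$, no query before phase $(t-1)D'$ has $\xi_{t-1}\ge\frac18$; this is vacuous for $t=1$.

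Consider the first query that opens gate $t$. Its node is at distance at least $D'$ from one of the two groups, say $\mathcal B$. The only answers at $\mathcal B$ that can influence it were therefore given before phase $(t-1)D'$. Near those queries $\ell_{t-1}=0$, so $H_V$ does not depend on $v_t$. No earlier query opens gate $t$, so $R$ is also unchanged near earlier queries when $v_t$ is replaced by $0$.

The opening query thus occurs in the run with $v_t=0$, whose queries are independent of $v_t$. By Lemma A.1, the probability of such an early opening is at most $2nKTe^{-d/800}$, which is below $0.01$.

Otherwise gate $T$ is not opened before phase $TD'$. Lemma 3.3 and averaging over regular draws complete the proof. ∎

## 4. A quasi-Newton method with local updates

### 4.1. Algorithm development

Fix a shortest-path tree rooted at node 1, and write $h=h_1$. Given a local-update budget $K_g\ge1$, set
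$$
\lambda=\frac\epsilon{16L},\qquad s=K_g\lambda,\qquad \epsilon_0=\frac\epsilon{1000},\qquad \mu=\frac{\epsilon_0}s.
$$

**Exchanges.** In an *exchange at $z$*, node 1 sends $z$ down the tree, and the local gradients are summed on the way back. This takes at most $2D_{\mathcal G}$ rounds and two vectors per tree edge. After subtracting $\nabla f_1(z)$ from the average, node 1 holds a vector $g(z)$. We only require
$$
\|g(z)-\nabla h(z)\|\le\epsilon_0. \tag{4.1}
$$

**Local surrogate.** Node 1 keeps an anchor $x$ and a symmetric matrix $B$. It descends on
$$
\phi(z)=f_1(z)+\langle g(x),z-x\rangle+\tfrac12\langle B(z-x),z-x\rangle.
$$
For $B=0$ this has the form of the gradient-tracking surrogate in [1]. The matrix $B$ models only the heterogeneity, because node 1 can evaluate $f_1$ without communication.

**Residual probe.** If the surrogate predicts the next gradient badly, the method keeps its anchor. It spends one more exchange on a secant in the direction of the prediction error. This choice of direction guarantees progress in learning the Hessian, whatever the signs and sizes of its eigenvalues.

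**Algorithm 1: ProbeQN.** Start with $x=x^0$ and $B=0$, and obtain $g(x)$. Repeat the following steps.

1. If $\|B\|\le7L$, start from $z=x$. While $\|\nabla\phi(z)\|>\epsilon/2$, and for at most $K_g$ steps, set
$$z\leftarrow z-\lambda\nabla\phi(z)/\|\nabla\phi(z)\|.$$
If $\|B\|>7L$, instead set $z=x+sv$, where $v$ is a unit vector with $\|Bv\|=\|B\|$.
2. Obtain $g(z)$ and compute $e=g(z)-g(x)-B(z-x)$.
3. *(Probe.)* If $\|e\|>\epsilon/4$, put $u=e/\|e\|$ and obtain $g(x+su)$. Set
$$
r=\frac{g(x+su)-g(x)}s-Bu,\qquad B\leftarrow B+ru^{\sf T}+ur^{\sf T}-\langle r,u\rangle uu^{\sf T}.
$$
4. *(Stop.)* Otherwise, if $\|\nabla\phi(z)\|\le\epsilon/2$, return $z$.
5. *(Move.)* Otherwise, set $x\leftarrow z$.

When $\|B\|>7L$, we have $\|e\|>5Ls-2\epsilon_0>\epsilon/4$, since $\|\nabla^2h\|\le2L$ and $s\ge\lambda$. That case therefore always leads to a probe. The matrix $B$ can be stored as two vectors per probe.

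### 4.2. Convergence analysis for ProbeQN

Say that a symmetric matrix $C$ *fits* the anchor $x$ if $\|\nabla^2h(z)-C\|\le\mu$ whenever $\|z-x\|\le s$. In that case (4.1) gives
$$
\|g(x+a)-g(x)-Ca\|\le3\epsilon_0\qquad(\|a\|\le s). \tag{4.2}
$$
We first treat stops and moves.

**Lemma 4.1.** Under Assumption 1, a returned point satisfies $\|\nabla F(z)\|\le\frac34\epsilon+\epsilon_0$. If some matrix fits $x$, a move from $x$ decreases $F$ by at least $\epsilon s/10$.

*Proof.* The first claim follows from
$$
\nabla F(z)=\nabla\phi(z)+e+\big(\nabla h(z)-g(z)\big).
$$

Before a move, all $K_g$ local steps have been taken and $\phi$ is $8L$-smooth. Each step decreases $\phi$ by at least $\lambda\epsilon/2-4L\lambda^2=\lambda\epsilon/4$. Hence $\phi(z)-\phi(x)\le-\epsilon s/4$.

Let $C$ fit $x$, and put $a=z-x$. Then $\|a\|\le s$, and (4.2) gives $\|(C-B)a\|\le\epsilon/4+3\epsilon_0$. Taylor's formula for $h$ yields
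$$
F(z)-F(x)\le-\frac{\epsilon s}4+\epsilon_0s+\frac s2\Big(\frac\epsilon4+3\epsilon_0\Big)+\frac{\mu s^2}2
=-\frac{\epsilon s}8+3\epsilon_0s\le-\frac{\epsilon s}{10}.
$$
∎

To count the probes, we use the potential
$$
\Psi(X)=\log\det(I+|X|/\mu).
$$
It is nonnegative and, by Lemma A.2, subadditive. It also satisfies
$$
\Psi(X)\le\|X\|_*/\mu,\qquad \Psi(X)\le\operatorname{rank}(X)\log(1+\|X\|/\mu). \tag{4.3}
$$

**Lemma 4.2.** Suppose that the anchors of a run are $x^0,\dots,x^J$ and that $C_j$ fits $x^j$. Then the number of probes is at most
$$
\Psi(C_0)+\sum_{j=1}^J\Psi(C_j-C_{j-1}).
$$

*Proof.* Consider a probe at an anchor fitted by $C$. Put $E=C-B$, $P=I-uu^{\sf T}$ and $\nu=r-Eu$. By (4.2), $\|\nu\|\le3\mu$. The error after the update is
$$
E^+=PEP-W,\qquad W=\nu u^{\sf T}+u\nu^{\sf T}-\langle\nu,u\rangle uu^{\sf T}.
$$
The matrix $W$ has rank at most two, and
$$
\|W\|_*=\big(\langle\nu,u\rangle^2+4\|P\nu\|^2\big)^{1/2}\le6\mu.
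$$
Concavity of the logarithm gives $\Psi(W)\le\log16$.

Let $G=I+|E|/\mu$. By (4.2), the residual $e$ differs from $E(z-x)$ by at most $3\epsilon_0$. Since $\|G^{-1}E\|\le\mu$ and $\|G^{-1}\|\le1$,
$$
u^{\sf T}G^{-1}u\le\frac{\|G^{-1}e\|}{\|e\|}\le\frac{\mu s+3\epsilon_0}{\epsilon/4}=0.016.
$$
The two parts of Lemma A.2 now imply
$$
\Psi(E^+)\le\Psi(E)+\log(u^{\sf T}G^{-1}u)+\log16\le\Psi(E)-1.
$$

Thus $\Psi(C_j-B)$ starts at $\Psi(C_0)$ and falls by at least one at each probe. By subadditivity, move $j$ raises it by at most $\Psi(C_j-C_{j-1})$. It is never negative, which proves the bound. ∎

The matrices $C_j$ occur only in the analysis and may be chosen after the run. We use this freedom to handle every profile with the same algorithm.

For a radius $\bar s\le\Delta/\epsilon$, *running with radius $\bar s$* means taking $K_g=\lfloor\bar s/\lambda\rfloor$, so that $\bar s/2\le s\le\bar s$. If $\bar s<\lambda$, we instead take ordinary steps of length $\lambda$ along $-(\nabla f_1+g)$ until this vector has norm at most $\epsilon/2$. Each such step decreases $F$ by at least $\lambda\epsilon/4$. This case therefore uses $\mathcal O(\bar N)=\mathcal O(\Delta/(\epsilon\bar s))$ exchanges, which meets all the bounds below.

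**Theorem 4.3.** Suppose that Assumptions 1 and 2 hold. Run ProbeQN with radius
$$
\bar s=\frac{\Delta}{22000\,\epsilon N_*\Lambda\log_2\bar N},\qquad \Lambda=\lfloor\log_2(20N_*)\rfloor+1.
$$
It returns an $\epsilon$-stationary point after $\mathcal O(N_*\log^2\bar N)$ exchanges. Node 1 evaluates $\mathcal O(\bar N)$ gradients, and every other node evaluates one gradient per exchange. Each exchange can be implemented with $\mathcal O(p\log(np\bar N))$ bits per tree edge.

*Proof.* Write $N=N_*$, $\beta=\epsilon^2N/\Delta$ and $s_*=\epsilon/\beta$. Then $s\le s_*$ and $\mu\ge22\Lambda\beta$. By (2.1),
$$
\tau_N\le\beta,\qquad \omega_1(s_*)\le\beta,\qquad \omega_m(ms_*)\le20\beta\quad(1\le m\le20N). \tag{4.4}
$$
For $m>N$, the last bound uses $\omega_m(ms_*)\le(m/N)\,\omega_N(Ns_*)$, which follows from concavity.

**Moves.** The matrix $\nabla^2h(x)$ fits $x$, because $\omega_1(s)\le\mu$. Lemma 4.1 therefore bounds the number of moves by $J\le10\Delta/(\epsilon s)$.

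**Comparison matrices.** Put $a=\lfloor s_*/s\rfloor$. Define checkpoints $y_k=x^{ka}$ for $0\le k\le J/a$, and note that $J/a\le20N$. They satisfy $\|y_k-y_{k'}\|\le|k-k'|s_*$.

For $k\ge1$, let $m(k)$ be the largest power of two dividing $k$. By (4.4) and spectral truncation, there are symmetric matrices $X_k$ of norm at most $4L$ such that
$$
\begin{aligned}
\operatorname{rank}X_0&<N,&\quad \|\nabla^2h(y_0)-X_0\|&\le\beta,\\
\operatorname{rank}X_k&<m(k),&\quad \|\nabla^2h(y_k)-\nabla^2h(y_{k-m(k)})-X_k\|&\le20\beta.
\end{aligned}
$$
Set $Y_0=X_0$ and $Y_k=Y_{k-m(k)}+X_k$. The binary expansion of $k$ has at most $\Lambda$ ones, so
$$
\|\nabla^2h(y_k)-Y_k\|\le(20\Lambda+1)\beta.
$$
If $ka\le j<(k+1)a$, the ball of radius $s$ around $x^j$ lies within distance $s_*$ of $y_k$. On that ball, $\|\nabla^2h-Y_k\|\le(20\Lambda+2)\beta\le\mu$. Hence $C_j=Y_k$ fits $x^j$.

**Probes.** For $k\ge1$, the summand $X_k$ occurs in $Y_{k'}$ exactly when $k\le k'<k+m(k)$. It therefore enters the sequence once and leaves at most once. Also, $\sum_{k\le20N}m(k)\le20N\Lambda$. Lemma 4.2, subadditivity and (4.3) bound the number of probes by
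$$
\Psi(X_0)+2\sum_{k\ge1}\Psi(X_k)\le41N\Lambda\log(1+4L/\mu).
$$
Here $4L/\mu=250K_g=\mathcal O(\bar N)$. The total number of iterations is consequently
$$
\mathcal O\big(\Delta/(\epsilon s)\big)=\mathcal O(N\log^2\bar N).
$$
Each iteration uses at most two exchanges and $\mathcal O(K_g)$ gradients at node 1. Since $K_g\Delta/(\epsilon s)=16\bar N$, the gradient bound follows.

**Bits.** All exchange points lie within $\mathcal O(\Delta/\epsilon)$ of $x^0$. At these points,
$$
\|\nabla F\|\le\sqrt{2L\Delta}+\mathcal O(L\Delta/\epsilon)=\mathcal O(\epsilon\bar N).
$$
Round the coordinates of $z-x^0$ to multiples of $\epsilon_0/(L\sqrt p)$. Round each local gradient at the resulting point to multiples of $\epsilon_0/\sqrt p$. Then (4.1) holds.

The integers describing $z-x^0$, and the sums of the integers describing the gradients, have size $\mathcal O(n\sqrt p\,\bar N)$. Partial sums can therefore be sent modulo an integer of that order, even if individual local gradients are much larger. ∎

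By Lemma 4.1, the rounded output is also $\epsilon$-stationary, and every node already holds it. The count $\mathcal O(\bar N)$ at node 1 matches the lower bound of [15] on the total number of gradients, which applies even when all $f_i$ coincide.

Under (2.2) a simpler choice of comparison matrices removes the logarithms from the number of exchanges.

**Corollary 4.4.** Suppose that Assumption 1 holds and that (2.2) holds for $i=1$. Run ProbeQN with radius
$$
\bar s=\min\big\{\sqrt{\epsilon/(1000\rho)},\ \sqrt{\Delta/\tau},\ \Delta/\epsilon\big\}.
$$
It returns an $\epsilon$-stationary point after
$$
\mathcal O\Big(1+\frac{\sqrt\rho\,\Delta}{\epsilon^{3/2}}+\frac{\sqrt{\tau\Delta}}\epsilon\Big)
$$
exchanges, each lasting at most $2D_{\mathcal G}$ rounds. Node 1 evaluates $\mathcal O(\bar N)$ gradients.

*Proof.* Since $\rho s\le\mu$, the matrix $C_j=\nabla^2h(x^j)$ fits $x^j$. Lemma 4.1 gives $J\le10\Delta/(\epsilon s)$. By Lemma 4.2 and (4.3), the number of probes is at most
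$$
\frac{\tau+J\rho s}\mu\le\frac{1000\,\tau s}\epsilon+J\le\frac{1010\,\Delta}{\epsilon s}.
$$
Substituting $s\ge\bar s/2$ proves the exchange bound. The gradient bound follows as in Theorem 4.3. ∎

**Corollary 4.5.** Under the hypotheses of Theorem 3.4, ProbeQN has total volume $\tilde{\mathcal O}(npN_*)$ bits. Every algorithm with budget $K$ and success probability at least $1/2$ has worst-case expected volume $\Omega(DpN_*)$ bits. ProbeQN is thus optimal up to logarithmic factors for fixed $n\ge2$, and on paths and rings of every size.

*Proof.* Combine Theorems 3.4 and 4.3. On a path or a ring, the groups can be chosen with $D=\Omega(n)$. ∎

**Remark 4.1.** The profile need not be known. The stopping test is valid without Assumption 2, and the proof of Theorem 4.3 works with any $N\ge N_*$. One can try $N=1,2,4,\dots$, restarting from $x^0$ when the iteration bound for the current guess is exceeded. This costs a constant factor in exchanges and a logarithmic factor in local gradients.

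**Remark 4.2.** The analysis only uses the splitting $F=f_1+h$, so one may take $f_1=0$. Corollary 4.4 then gives a deterministic gradient-only method with the dimension-free rate $\mathcal O(\epsilon^{-3/2})$, for smooth functions whose own Hessian satisfies (2.2).

## 5. Conclusions

For nondegenerate spectral profiles in high dimension, the integer $N_*$ determines the communication volume of smooth nonconvex optimization up to logarithmic factors, on networks of fixed size and on paths and rings. Quasi-Newton updates and local updates attain this volume together: the local steps handle what the nodes share, and the secants learn how they differ. Under nuclear-norm similarity this lowers the exponent of $1/\epsilon$ from $2$ to $3/2$.

The lower bounds concern whole similarity classes, so a particular model such as logistic regression may be easier. They also require the dimension to grow with the local-update budget. ProbeQN uses a designated node and a spanning tree, and the optimal dependence on a general graph is not determined here. Its constants have not been optimized, and it has not been tested numerically.

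## References

[1] H. Wu and L. Wang, An adaptive decentralized quasi-Newton method with stepsizes independent of the local-update budget, arXiv:2606.09070, 2026.

[2] E. D. H. Nguyen, S. A. Alghunaim, K. Yuan, and C. A. Uribe, On the performance of gradient tracking with local updates, IEEE CDC, 2023.

[3] O. Shamir, N. Srebro, and T. Zhang, Communication-efficient distributed optimization using an approximate Newton-type method, ICML, 2014.

[4] S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. U. Stich, and A. T. Suresh, SCAFFOLD: Stochastic controlled averaging for federated learning, ICML, 2020.

[5] K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro, Towards optimal communication complexity in distributed non-convex optimization, NeurIPS, 2022.

[6] X. Jiang, A. Rodomanov, and S. U. Stich, Non-convex federated optimization under cost-aware client selection, arXiv:2512.05327, 2025.

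[7] Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richtárik, and S. U. Stich, SCAFFOLD under Hessian similarity: Sharp convergence rates, arXiv:2610.35663, 2026.

[8] Y. Nesterov and B. T. Polyak, Cubic regularization of Newton method and its global performance, Math. Program., 108, 2006.

[9] R. Jiang, A. Mokhtari, and F. Patitucci, Improved complexity for smooth nonconvex optimization: A two-level online learning approach with quasi-Newton methods, arXiv:2412.02175, 2024.

[10] N. Doikov, E. M. Chayti, and M. Jaggi, Second-order optimization with lazy Hessians, ICML, 2023.

[11] D. Adil, B. Bullins, A. Sidford, and C. Zhang, Balancing gradient and Hessian queries in non-convex optimization, NeurIPS, 2025.

[12] Y. Liu, H. Zhao, Y. Xu, P. Yue, and C. Fang, Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization, arXiv:2312.03218, 2023.

[13] N. Doikov, S. U. Stich, and M. Jaggi, Spectral preconditioning for gradient methods on graded non-convex functions, arXiv:2402.04843, 2024.

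[14] E. R. Obzherin, R. M. Mozhaev, A. V. Gasnikov, M. Takáč, A. D. Agafonov, and D. I. Kamzolov, Certified residual quasi-Newton methods for distributed variational inequalities, arXiv:2609.22481, 2026.

[15] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, Lower bounds for finding stationary points I, Math. Program., 184, 2020.

[16] B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, NeurIPS, 2016.

[17] X. Huang, Y. Chen, W. Yin, and K. Yuan, Lower bounds and nearly optimal algorithms in distributed learning with communication compression, NeurIPS, 2022.

[18] J. N. Tsitsiklis and Z.-Q. Luo, Communication complexity of convex optimization, J. Complexity, 3, 1987.

[19] D. Alistarh and J. H. Korhonen, Towards tight communication lower bounds for distributed optimisation, arXiv:2010.08222, 2020.

[20] M. J. D. Powell, A new algorithm for unconstrained optimization, in Nonlinear Programming, Academic Press, 1970.

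[21] S. Schlenkrich, A. Griewank, and A. Walther, On the local convergence of adjoint Broyden methods, Math. Program., 121, 2010.

[22] R. H. Byrd and J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, SIAM J. Numer. Anal., 26, 1989.

[23] Y. T. Lee and S. S. Vempala, Tutorial on the robust interior point method, arXiv:2108.04734, 2021.

[24] E. Seiler and B. Simon, An inequality among determinants, Proc. Natl. Acad. Sci. USA, 72, 1975.

## Appendix A. Analytical tools

**Lemma A.1** (Hoeffding's inequality). If $w$ is uniform on $\{\pm d^{-1/2}\}^d$, $a\ne0$ is fixed and $t>0$, then
$$
\Pr(\langle a,w\rangle\ge t)\le\exp\big(-dt^2/(2\|a\|^2)\big).
$$

**Lemma A.2.**

1. For square matrices $X,Y$ of the same size,
$$\det(I+|X+Y|)\le\det(I+|X|)\det(I+|Y|).$$
2. If $E$ is symmetric, $\|u\|=1$ and $P=I-uu^{\sf T}$, then
$$\det(I+|PEP|)\le\det(I+|E|)\;u^{\sf T}(I+|E|)^{-1}u.$$

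*Proof.* Part 1 is the inequality of Rotfel'd and Seiler–Simon [24].

For part 2, write $PEP=ZSZ^{\sf T}$, where $Z=P|E|^{1/2}$ and $S$ is an orthogonal sign matrix of $E$. Let $\wedge^k$ denote the $k$th exterior power. The Cauchy–Schwarz inequality for the Frobenius norm gives
$$
\det(I+|PEP|)=\sum_{k\ge0}\big\|{\wedge^k}(ZSZ^{\sf T})\big\|_*
\le\sum_{k\ge0}\big\|{\wedge^k}Z\big\|_F^2=\det(I+P|E|P).
$$
The last expression is the determinant of the compression of $I+|E|$ to $u^\perp$. By Cramer's rule it equals $\det(I+|E|)\,u^{\sf T}(I+|E|)^{-1}u$. ∎
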